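# A Short Proof of the Linear Convergence Rate for Sparse $l^q$ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grasmair showed that Tikhonov regularization with an $l^q$ penalty, $0<q<1$, recovers a sparse solution of a possibly non-linear equation with an error of the order of the noise level. His theorem assumes a range condition, a local inequality restricting the non-linearity, and a suitable a priori parameter choice. We give a self-contained proof that consists of one comparison with the true solution and the triangle inequality for the penalty. Under the same assumptions it yields the rate in the stronger $l^q$ quasi-norm, with an explicit bound, and it includes $q=1$.

**MSC:** 65J20; 47A52.

## 1 Introduction and Statement of the Results

Penalties that promote sparsity have been a standard tool for ill-posed problems since the work of Daubechies, Defrise, and De Mol [7]. After expansion in a basis or frame, such a problem takes the form $G(u)=v$, where the unknown $u=(u_i)_{i\in\mathbb N}$ is a sequence of coefficients. It is called sparse if its support is finite. Given data $v^\delta$ with $\|v^\delta-v\|\le\delta$, one approximates a sparse solution $u^\dagger$ by a minimizer $u_\alpha^\delta\in l^1$ of

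$$\mathcal T_{\alpha,v^\delta}(u):=\|G(u)-v^\delta\|^p+\alpha\mathcal R(u),\qquad \mathcal R(u):=\|u\|_q^q=\sum_{i\in\mathbb N}|u_i|^q .$$

For $1\le q\le2$, rates of order $\delta^{1/q}$ were obtained in [10] under source and injectivity conditions. The main theorem of Grasmair's note [8, Thm. 5] concerns the non-convex range $0<q<1$. It gives conditions, recalled below, under which $\|u_\alpha^\delta-u^\dagger\|_1=O(\delta)$ for $\alpha\sim\delta^{p-1}$. Related rates for linear operators and more general non-convex penalties can be found in [3, 9]. Non-sparse solutions are treated in [2, 4] for $q=1$, and in [1] for $q<1$ with $\mathcal R(u-u^\dagger)$ as the error measure.

The proof in [8] replaces $q$-th powers by first powers. It uses a one-sided Lipschitz bound for $|t|^q$ at each non-zero coefficient of $u^\dagger$, and the bound $|t|\le C|t|^q$ on a bounded interval for the other coefficients. These are assembled into a local variational inequality for the $l^1$ error. The rate is then taken from [10, Prop. 8], which also requires the minimizers to lie in the region where that inequality holds.

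The proof given here needs neither of the two scalar bounds, no variational inequality for the error, and no general theorem on rates. It rests on two observations. First, for large $\gamma$, a single estimate of $\mathcal R(u)+\gamma\|G(u)-v\|$ places the minimizer in the region where the hypotheses apply, bounds its penalty, and bounds its error on the support of $u^\dagger$. Second, the $q$-th powers can then be left as they are. The triangle inequality gives only $\mathcal R(u_\alpha^\delta-u^\dagger)=O(\delta^q)$, but this is already the linear rate.

We work in the following setting:

- $V$ is a normed space with dual $V^*$, and $G\colon l^1\to V$ is a mapping.
- The exponents satisfy $p\ge1$ and $0<q\le1$, and $\alpha,\delta>0$.
- $e_i\in l^\infty$ is the $i$-th coordinate functional, and $A^\#$ is the adjoint of a bounded linear operator $A$.

**Theorem 1 (Convergence Rates).** *Let $u^\dagger$ be a solution of $G(u)=v$ with finite support $I$, at which $G$ has a Gâteaux derivative $A:=G'(u^\dagger)$. Suppose that for each $i\in I$ there is $f_i\in V^*$ with $e_i=A^\#f_i$. Suppose also that, for some $\gamma_1,\gamma_2,\sigma>0$ and $\rho>\mathcal R(u^\dagger)$,*

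$$\gamma_1\|A(u-u^\dagger)\|\le\mathcal R(u)-\mathcal R(u^\dagger)+\gamma_2\|G(u)-v\| \tag{1}$$

*whenever $\mathcal R(u)<\rho$ and $\|G(u)-v\|<\sigma$.*

*Put $\gamma:=\max\{\gamma_2,\rho/\sigma\}$ and fix $C_2\ge C_1>0$, with $C_1\ge\gamma$ if $p=1$. Let $\alpha=\alpha(\delta)$ obey $C_1\alpha\le\delta^{p-1}\le C_2\alpha$, let $\|v^\delta-v\|\le\delta$, and let $u_\alpha^\delta$ be any minimizer of $\mathcal T_{\alpha,v^\delta}$. Then*

$$\|u_\alpha^\delta-u^\dagger\|_1\le\|u_\alpha^\delta-u^\dagger\|_q=O(\delta)\qquad\text{as }\delta\to0 .$$

The proof is given in Section 2, where (4) is an explicit form of the estimate.

**Remark 2.** Theorem 1 contains [8, Thm. 5]. For $p=1$, the parameter rule says that $\alpha$ stays between two positive constants, the larger of which is at most $1/\gamma$. This is the smallness condition of [8] with an explicit threshold. Several assumptions made there are not needed: reflexivity of $V$, sequential closedness of $G$, $\mathcal R$-minimality of $u^\dagger$, and the range condition outside $I$. The first two serve the well-posedness of the method [8, Thm. 2], a separate result that is neither used nor reproved here. ∎

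**Remark 3.** The ingredients of the proof have well-known precedents. The first inequality in (4) is the cone constraint of compressed sensing, which is combined there with a bound on the residual; see [6] for $q=1$ and [12] for $q<1$. In regularization theory it appears as [4, Lemma 5.1] for $q=1$. The extension of that approach to $q<1$ in [1] is the earlier work closest to our last step. Functionals with the first power of the residual are familiar from exact penalization [5], and localization to a sublevel set of a Tikhonov functional is used in [11]. What this note adds is the way in which (2) supplies everything the cone constraint needs, for non-linear $G$ and $\alpha\sim\delta^{p-1}$. Remark 4 explains why the order of the steps matters. ∎

## 2 Proofs

### Convergence Rates

*Proof (of Theorem 1).* Write $u:=u_\alpha^\delta$, $h:=u-u^\dagger$, and $s:=\|G(u)-v^\delta\|/\delta$. The comparison $\mathcal T_{\alpha,v^\delta}(u)\le\mathcal T_{\alpha,v^\delta}(u^\dagger)$ and the parameter rule give

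$$\mathcal R(u)-\mathcal R(u^\dagger)\le(1-s^p)\,\delta^p/\alpha\le(C_2-C_1s^p)\,\delta .$$

Since $\|G(u)-v\|\le(1+s)\delta$, it follows that

$$\mathcal R(u)-\mathcal R(u^\dagger)+\gamma\|G(u)-v\|\le K\delta,\qquad K:=\sup_{t\ge0}\big(C_2-C_1t^p+\gamma(1+t)\big). \tag{2}$$

The constant $K$ is finite because $p>1$ or $C_1\ge\gamma$.

Let $\delta$ be so small that $K\delta<\rho-\mathcal R(u^\dagger)$. Then (2) shows that $\mathcal R(u)+\gamma\|G(u)-v\|<\rho\le\gamma\sigma$, so (1) applies to $u$. As $\gamma_2\le\gamma$, the right-hand side of (1) is at most $K\delta$, again by (2). Hence

$$|h_i|=|\langle f_i,Ah\rangle|\le\|f_i\|\,K\delta/\gamma_1\qquad\text{for } i\in I. \tag{3}$$

For $i\notin I$ we have $|h_i|^q=|u_i|^q-|u_i^\dagger|^q$. For $i\in I$, subadditivity of $t\mapsto t^q$ gives $|u_i^\dagger|^q\le|u_i|^q+|h_i|^q$, that is, $|h_i|^q\le|u_i|^q-|u_i^\dagger|^q+2|h_i|^q$. Summing over all $i$ and inserting (2) and (3), we obtain

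$$\|h\|_q^q\le\mathcal R(u)-\mathcal R(u^\dagger)+2\sum_{i\in I}|h_i|^q\le K\delta+2\Big(\frac{K\delta}{\gamma_1}\Big)^q\sum_{i\in I}\|f_i\|^q . \tag{4}$$

The right-hand side is $O(\delta^q)$, since $I$ is finite and $q\le1$. Subadditivity also gives $\|h\|_1^q\le\|h\|_q^q$, and taking $q$-th roots completes the proof. □

**Remark 4.** For $q<1$ it is important to bound the coefficients on $I$ before raising them to the power $q$. To see this, let $G$ be linear. The first inequality in (4) and the range condition give, for some $c>0$, the variational inequality

$$\mathcal R(u-u^\dagger)\le\mathcal R(u)-\mathcal R(u^\dagger)+c\,\|G(u)-v\|^q ,$$

which is of the type studied in [1]. Combining it with minimality in the usual way yields

$$\mathcal R(u_\alpha^\delta-u^\dagger)\le\delta^p/\alpha+c\,\delta^q+\sup_{r\ge0}\big(cr^q-r^p/\alpha\big),$$

and the supremum is a positive multiple of $\alpha^{q/(p-q)}$. This estimate is suited to the choice $\alpha\sim\delta^{p-q}$. For the choice $\alpha\sim\delta^{p-1}$ of Theorem 1, it gives only $\|u_\alpha^\delta-u^\dagger\|_q=O(\delta^{(p-1)/(p-q)})$. That is slower than linear, and for $p=1$ it does not even show convergence. The loss does not occur in (2), where the residual enters with exponent one. ∎

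## 3 Summary

For a sparse solution, the range condition on its support and the local inequality (1) imply a linear convergence rate when $\alpha\sim\delta^{p-1}$, with $\alpha$ small enough if $p=1$. We have derived this theorem of [8] from the single estimate (2) and the subadditivity of $t\mapsto t^q$. The same argument covers all $p\ge1$ and $0<q\le1$, and it bounds the error in $l^q$ as well as in $l^1$.
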